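# Projection Robust Unbalanced Optimal Transport in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection robust unbalanced optimal transport (PRUOT) compares two measures on $n$ points of $\mathbb R^d$ through their most discriminating $k$-dimensional projection. Existing algorithms find an $\epsilon$-stationary point by processing an $n\times n$ matrix $\mathrm{poly}(1/\epsilon)$ times. For every fixed $k$, we give a randomized algorithm that needs $\tilde O(nd+d\,\epsilon^{-k/2-6})$ operations, uniformly in the marginal penalty. The exponent improves to $k/2+5$ when the penalty is bounded below, and also for the balanced projection robust Wasserstein distance. We show that the term $k/2$ is unavoidable for algorithms that do not lose objective value. For $k\ge8$, the number of data points that must be read to find the subspace is $\tilde\Theta(\epsilon^{-k/2})$.

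## 1 Introduction

Optimal transport is hard to estimate in high dimension and requires equal masses. The projection robust Wasserstein (PRW) distance addresses the first problem by maximizing the transport cost over $k$-dimensional projections (Paty and Cuturi, 2019; Niles-Weed and Rigollet, 2022). Unbalanced transport addresses the second by penalizing the marginals. Anonymous (n.d.), which we call the source paper, combines the two into PRUOT.

The main theorem of the source paper analyzes Riemannian gradient ascent with Sinkhorn iterations, following Lin et al. (2020). With the step size in its Table 1, it gives $\tilde O(\epsilon^{-3})$ outer iterations. Each uses $\tilde O(1+\tau/\epsilon)$ Sinkhorn steps on an $n\times n$ matrix, where $\tau$ is the penalty.

For PRW, the best bound we know in the literature is $\tilde O(n^2d\,\epsilon^{-3})$ (Huang et al., 2021; Jiang and Liu, 2023). General nonconvex–concave methods take $O(\epsilon^{-3})$ iterations on manifolds (Chen et al., 2026) and $O(\epsilon^{-5/2})$ on convex sets (Zhang et al., 2026). Here each iteration would update $n^2$ variables.

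Subquadratic iterations are known in two related settings. For balanced transport with $k=1$ one can sort (Nietert et al., 2022). For a fixed projection one can use low-rank kernels (Altschuler et al., 2018; Scetbon and Cuturi, 2020). Both approaches visit every point in every iteration, so $n$ is multiplied by a power of $1/\epsilon$.

We separate the dependence on $n$ from the dependence on $\epsilon$.

- We compute an $\epsilon$-stationary pair, including the plan, in $\tilde O(nd+d\,\epsilon^{-k/2-6})$ operations for every $\tau>0$. For $\tau\ge1$, and for PRW, the bound is $\tilde O(nd+d\,\epsilon^{-k/2-5})$. For large $n$ this is the size of the input, up to logarithms.
- For $\tau\ge1$, the subspace can be found from $\tilde O(\epsilon^{-\max\{4,k/2\}})$ data points, whatever $n$ and $d$ are.
- Every algorithm with the same guarantee must read $\tilde\Omega(\epsilon^{-k/2})$ points.

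Section 2 fixes the model. Section 3 reformulates it, and Section 4 gives the algorithm and the main theorem. Section 5 treats the number of points read, and Section 6 concludes. All proofs are in Section 7.

## 2 Projection Robust UOT

### 2.1 The model

Index the source points by $I_+$ and the target points by $I_-$, with $|I_\pm|=n$ and $I=I_+\sqcup I_-$. Point $x_i\in\mathbb R^d$ has weight $r_i>0$ and sign $\sigma_i=\pm1$ for $i\in I_\pm$. We write $|y|$ for the sum of the entries of a nonnegative array, and $\mathrm{KL}(y\|y')=\sum(y\log(y/y')-y+y')$.

Let $\mathcal M=\{U\in\mathbb R^{d\times k}:U^TU=I_k\}$ and $p_i=U^Tx_i$. For a plan $\pi\in\mathbb R_+^{I_+\times I_-}$, let $a(\pi)\in\mathbb R^I$ list its row and column sums. PRUOT is the problem $\max_{U\in\mathcal M}F(U)$, where

$$F(U)=\min_{\pi\ge0}f(\pi,U),\qquad f(\pi,U)=\sum_{i,j}\pi_{ij}\|p_i-p_j\|^2+\tau\,\mathrm{KL}(a(\pi)\|r).$$

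**Definition 2.1** A pair $(\pi,U)$ is *$(\epsilon_1,\epsilon_2)$-stationary* if
$$\|\mathrm{grad}_Uf(\pi,U)\|_F\le\epsilon_1,\qquad f(\pi,U)-F(U)\le\epsilon_2.$$
It is *ascending* from $U_0$ if also $F(U)\ge F(U_0)-\epsilon_2$.

The first part is Definition 3.2 of the source paper. The second prevents an algorithm from reaching stationarity by decreasing the objective.

**Normalization.** Let the two total masses be $\alpha$ and $\beta$. Rescaling both to $\sqrt{\alpha\beta}$ changes $f$ by a constant, because the two marginals of a plan have equal mass. By translation and homogeneity we may then assume
$$\|x_i\|\le1,\qquad \sum_{i\in I_+}r_i=\sum_{j\in I_-}r_j=1.$$
This takes $O(nd)$ time. If the original data lie in a ball of radius $R$, then $\tau$ is measured in units of $R^2$ and the accuracies in units of $\sqrt{\alpha\beta}R^2$.

The product plan gives $0\le F\le4$. For an optimal $\pi$, differentiating $f(t\pi,U)$ at $t=1$ gives
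$$F(U)=2\tau(1-|\pi|).\tag{1}$$

Constants in $O(\cdot)$ depend only on $k$. The notation $\tilde O$ also hides powers of $\log(1/(\epsilon_1\delta))$, where $\delta$ is the failure probability. We count operations on real numbers, including $\exp$, $\log$ and uniform random draws.

### 2.2 Tools

The Riemannian gradient is the orthogonal projection of the Euclidean gradient onto the tangent space $\mathrm T_U\mathcal M$. We use the polar retraction, which costs $O(d)$ and satisfies $\mathrm{Retr}_U(\xi)=U+\xi+O(\|\xi\|_F^2)$.

KL does not increase when coordinates are merged, and $\mathrm{KL}(y\|y')\ge\|\sqrt y-\sqrt{y'}\|_2^2$. Hence
$$\|y-y'\|_1=O\big(\sqrt{\mathrm{KL}(y\|y')}\big)\tag{2}$$
whenever the divergence and one of the two masses are $O(1)$.

**Proposition 2.1** (Arya et al., 2017, Theorem 1.6; 2018, Lemma 5) *Fix $d'$ and $\alpha'>0$. A finite set $P\subset\mathbb R^{d'}$ can be preprocessed in time $O(|P|\log(1/\varepsilon)+\varepsilon^{-(d'-1)/2-\alpha'})$ to answer the following query in time $O(\log^2(1/\varepsilon))$. Given a direction, return two points of $P$ whose width in that direction is at least $1-\varepsilon$ times that of $P$.*

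The better of the two points maximizes the given linear function up to $\varepsilon$ times its range on $P$. We use $\alpha'=1/2$.

## 3 A Hub Formulation

For $\bar p_{ij}=(p_i+p_j)/2$ and any $z\in\mathbb R^k$,
$$2\|p_i-z\|^2+2\|p_j-z\|^2=\|p_i-p_j\|^2+4\|z-\bar p_{ij}\|^2.\tag{3}$$
So mass can be routed through a grid $Z$ of *hubs* of spacing about $\sqrt{\epsilon_2}$ at an extra cost $O(\epsilon_2)$. Transport through hubs appears in Forrow et al. (2019), and the Gaussian factorization behind (3) is used by Scetbon and Cuturi (2020).

A *flow* is an array $\gamma\in\mathbb R_+^{I\times Z}$, with row sums $a(\gamma)$. Define
$$A_z=\sum_{i\in I_+}\gamma_{iz},\quad B_z=\sum_{j\in I_-}\gamma_{jz},\quad L=A+B,\quad g=B-A,\quad G=4\sum_{i,z}\gamma_{iz}x_i(p_i-z)^T.$$
For hub prices $w\in\mathbb R^Z$, put $c_{iz}=2\|p_i-z\|^2-\sigma_iw_z$. For positive $\rho\in\mathbb R^Z$, put
$$\mathcal E(\gamma,\rho)=\langle c,\gamma\rangle+\tau\mathrm{KL}(a(\gamma)\|r)+\eta\sum_{i,z}\gamma_{iz}\Big(\log\frac{\gamma_{iz}}{r_i\sqrt{\rho_z}}-1\Big)+\frac\eta2|\rho|.$$
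Let $\mathcal E(\gamma)=\mathcal E(\gamma,L(\gamma))$, where terms with $\gamma_{iz}=0$ vanish. We will maximize
$$\Phi(U,w)=\min_\gamma\mathcal E(\gamma),$$
whose number of variables does not depend on $n$. The factor $\sqrt{\rho_z}$ makes the hub used by a pair $(i,j)$ a discrete Gaussian centred at $\bar p_{ij}$. This is why a grid this coarse also gives accurate gradients (Lemma 7.6).

Let $\theta=\eta/(\eta+\tau)$. The first-order conditions show that $\mathcal E(\cdot,\rho)$ is minimized by
$$\gamma^\rho_{iz}=r_iS_i^{\theta-1}\sqrt{\rho_z}\,e^{-c_{iz}/\eta},\qquad S_i=\sum_z\sqrt{\rho_z}\,e^{-c_{iz}/\eta}.\tag{4}$$
With $u_i^\rho=-\eta(1-\theta)\log S_i$, this reads
$$\gamma^\rho_{iz}=r_i\sqrt{\rho_z}\,e^{(u^\rho_i-c_{iz})/\eta},\qquad a_i(\gamma^\rho)=r_iS_i^\theta=r_ie^{-u^\rho_i/\tau}.\tag{5}$$
We also write $\psi(t)=\tau(1-e^{-t/\tau})$.

### 3.1 Quantities

It suffices to reach accuracies $O(\epsilon_1)$ and $O(\epsilon_2)$, with $\epsilon_1\le\epsilon_2$ below a small constant. If $\tau<\epsilon_2$, the pair $(0,U_0)$ already does so. We therefore assume $\tau\ge\epsilon_2$. The constants $C_1,\dots,C_4$ are chosen sufficiently large, in that order.

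Table 1: Parameters.

| Symbol | Value |
|---|---|
| $\lambda,\ \eta$ | $\lambda=\log(1/\epsilon_1)$, $\ \eta=\epsilon_2/\lambda$ |
| $m,\ h$ | $m$ is the least power of two with $h=4/m\le\sqrt{\eta/\lambda}$ |
| $Z,\ M$ | $Z=(h\mathbb Z\cap[-2,2))^k$, $\ M=m^k$ |
| $\Lambda$ | $2(1+2\sqrt k)^2$, an upper bound on $2\Vert p_i-z\Vert^2$ |
| $W$ | $\min\{2\Lambda,(\tau+\eta)\lambda\}$ |
| $s$ | $W/\lceil W/(\eta\epsilon_1)\rceil$ |
| $K$ | $C_1e^{W/(\tau+\eta)}$ |
| $\kappa,\ N$ | $\kappa=\epsilon_1^2/M$, $\ N=\lceil C_2K\kappa^{-1}\log(1/(\epsilon_1\delta))\rceil$ |

These choices give
$$M=\tilde O(\epsilon_2^{-k/2}),\quad \eta\log M=O(\epsilon_2),\quad\theta\le1/\lambda,\quad M^\theta=O(1),\quad s=\Theta(\eta\epsilon_1).$$

## 4 A Riemannian Algorithm for Solving PRUOT

We never compute the sums $S_i$. Lemma 7.3 instead provides a procedure $\mathrm{Draw}_\rho(i)$ that returns, in polylogarithmic time, a weight $\omega$ and a hub $z$ with
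$$\mathbb E[\omega\mathbf 1_{z=z'}]=\gamma^\rho_{iz'}/r_i\quad\text{for all }z'\in Z,\qquad 0\le\omega\le(e^2S_i)^\theta.\tag{6}$$

Algorithm 1 uses it to run a sampled alternating minimization of Blahut–Arimoto type. Sampling inside entropic transport solvers goes back to Genevay et al. (2016).

**Algorithm 1** FLOW$(U,w)$

1. Set $\rho\equiv1/M$. Repeat steps 2–3 for $\lceil C_2\lambda\rceil$ rounds.
2. Set $\hat\gamma=0$. Independently $N$ times, pick $i$ with probability $r_i/2$, call $(\omega,z)\leftarrow\mathrm{Draw}_\rho(i)$, and add $2\omega/N$ to $\hat\gamma_{iz}$.
3. Unless this is the last round, set $\rho_z\leftarrow L_z(\hat\gamma)+2\kappa$ for all $z$.
4. Return $(\rho,\hat\gamma)$.

Algorithm 2 turns a flow into a plan. With $0/0=0$, define
$$\mathrm{Glue}(\gamma)_{ij}=\sum_z\frac{\gamma_{iz}\gamma_{jz}}{\max\{A_z,B_z\}}.$$

**Algorithm 2** PLAN$(U,w,\rho)$

1. Set $\tilde\gamma=0$. For each $i$, call $\mathrm{Draw}_\rho(i)$ independently $N_i=\lceil Nr_i\rceil$ times, each time adding $r_i\omega/N_i$ to $\tilde\gamma_{iz}$.
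2. Scale down the heavier side of $\tilde\gamma$ so that $|A|=|B|$. Call the result $\gamma'$.
3. Let $e_+,e_-\ge0$ be the two halves of $a(\gamma')-a(\mathrm{Glue}(\gamma'))$. Return $\pi=\mathrm{Glue}(\gamma')+e_+e_-^T/|e_+|$ in factored form.

**Algorithm 3** Riemannian Hub Ascent

1. Set $U=U_0$ and $w=0$.
2. Compute $(\rho,\hat\gamma)=\mathrm{FLOW}(U,w)$, $\hat g=g(\hat\gamma)$ and $\xi=\mathrm{Proj}_{\mathrm T_U\mathcal M}G(\hat\gamma)$. Let $Z'=\{z:|w_z+s\,\mathrm{sign}\,\hat g_z|\le W\}$.
3. If $\sum_{z\in Z'}|\hat g_z|>C_3\epsilon_1$, add $s\,\mathrm{sign}\,\hat g_z$ to $w_z$ for each $z\in Z'$ and go to step 2.
4. If $\|\xi\|_F>C_3\epsilon_1$, set $U\leftarrow\mathrm{Retr}_U(s\xi/\|\xi\|_F)$ and go to step 2.
5. Run PLAN $\lceil\log_2(2/\delta)\rceil$ times. Among the plans with $\|\mathrm{grad}_Uf\|_F\le C_4\epsilon_1$, return one with least $f$, together with $U$.

**Theorem 4.1** *Fix $k$. Let $\tau>0$, $0<\epsilon_1\le\epsilon_2\le1/2$, $\delta\in(0,1)$ and $U_0\in\mathcal M$. With probability at least $1-\delta$, Algorithm 3, run with the accuracies divided by a constant, returns an ascending $(\epsilon_1,\epsilon_2)$-stationary pair after*
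$$\tilde O\big(nd+K\,d\,\epsilon_1^{-4}\epsilon_2^{-k/2-1}\big)$$
*operations, where $K=O(\min\{e^{2\Lambda/\tau},1/\epsilon_1\})$. The plan is a sum of at most $M+1$ nonnegative rank-one matrices whose factors have $O(n+N)$ nonzero entries in total.*

For $\epsilon_1=\epsilon_2=\epsilon$ these are the bounds stated in the introduction. The term $nd$ pays only for preprocessing the input and for step 5.

**Corollary 4.2** *For balanced PRW, an ascending $(\epsilon_1,\epsilon_2)$-stationary pair with exact marginals can be computed in factored form with $\tilde O(nd+d\,\epsilon_1^{-4}\epsilon_2^{-k/2-1})$ operations, with probability at least $1-\delta$.*

**Remark 4.1** For $\tau\ge1$, the bound improves on $n^2d\,\epsilon^{-3}$ once $n\gg\epsilon^{-k/4-1}$. For $k=2$, the value in the real-data experiment of the source paper, this means $n\gg\epsilon^{-3/2}$. We claim no improvement for smaller $n$.

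## 5 How Many Points Must Be Read

Call $U$ *$\epsilon$-good* if some plan $\pi$ makes $(\pi,U)$ an ascending $(\epsilon,\epsilon)$-stationary pair. In this section an algorithm knows the weights and reads the points by index.

**Theorem 5.1** *Let $\tau\ge1$. Draw $\tilde O(\epsilon^{-\max\{4,k/2\}})$ independent points from each measure. With probability at least $1-\delta$, every $U$ that is $\epsilon$-good for the sample is $O(\epsilon)$-good for the full problem.*

**Theorem 5.2** *Let $\tau\ge1$ and $d=k+1$, let $\epsilon$ be small, and let $n\ge\epsilon^{-k/2}$. A randomized algorithm that finds an $\epsilon$-good $U$ with probability at least $2/3$ on every instance must read $\tilde\Omega(\epsilon^{-k/2})$ points in the worst case.*

Running Algorithm 3 on the sample therefore reads an optimal number of points for $k\ge8$, up to logarithms.

Niles-Weed and Rigollet (2022) and Lin et al. (2021) bound the sampling error of the PRW *value*. Davis and Drusvyatskiy (2022) transfer stationarity from a sample for averages of weakly convex losses, a form that $F$ does not have. The parity construction behind Theorem 5.2 is a simple form of moment matching, as in Valiant and Valiant (2011) and Niles-Weed and Rigollet (2022).

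## 6 Conclusion

For fixed $k$ and large $n$, finding a stationary point of PRUOT or PRW costs little more than reading the data. The exponent of $1/\epsilon$ in the cost of finding the subspace is $k/2+O(1)$, and the term $k/2$ is necessary. We have not determined the additive constant, nor the exact number of points needed for $k<8$. Our constants grow at least exponentially with $k$, and we have not tested the method numerically.

## References

Anonymous. Projection robust optimal transport between unbalanced distributions. Manuscript, n.d.

J. Altschuler, F. Bach, A. Rudi, J. Weed. Approximating the quadratic transportation metric in near-linear time. arXiv:1810.10046, 2018.

J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.

S. Arya, G. da Fonseca, D. Mount. Near-optimal ε-kernel construction and related problems. SoCG, 2017. arXiv:1703.10868.

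S. Arya, G. da Fonseca, D. Mount. Approximate convex intersection detection with applications to width and Minkowski sums. ESA, 2018. arXiv:1807.00484.

E. Bronshtein. ε-entropy of convex sets and functions. Siberian Math. J., 1976.

B. Chen, K. Deng, H. Wang. A single-loop projected method for nonconvex–concave minimax optimization on compact manifolds. arXiv:2612.16635, 2026.

D. Davis, D. Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. Math. Oper. Res., 2022.

A. Forrow et al. Statistical optimal transport via factored couplings. AISTATS, 2019.

A. Genevay, M. Cuturi, G. Peyré, F. Bach. Stochastic optimization for large-scale optimal transport. NeurIPS, 2016.

T. Hazan, S. Maji, T. Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. NeurIPS, 2013.

M. Huang, S. Ma, L. Lai. A Riemannian block coordinate descent method for computing the projection robust Wasserstein distance. ICML, 2021.

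B. Jiang, Y.-F. Liu. A Riemannian exponential augmented Lagrangian method for computing the projection robust Wasserstein distance. NeurIPS, 2023.

T. Lin, C. Fan, N. Ho, M. Cuturi, M. Jordan. Projection robust Wasserstein distance and Riemannian optimization. NeurIPS, 2020.

T. Lin, Z. Zheng, E. Chen, M. Cuturi, M. Jordan. On projection robust optimal transport: sample complexity and model misspecification. AISTATS, 2021.

L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. Stochastic Process. Appl., 2019.

S. Mussmann, S. Ermon. Learning and inference via maximum inner product search. ICML, 2016.

S. Nietert, R. Sadhu, Z. Goldfeld, K. Kato. Statistical, robustness, and computational guarantees for sliced Wasserstein distances. NeurIPS, 2022.

J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. Bernoulli, 2022.

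F.-P. Paty, M. Cuturi. Subspace robust Wasserstein distances. ICML, 2019.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

M. Scetbon, M. Cuturi. Linear time Sinkhorn divergences using positive features. NeurIPS, 2020.

G. Valiant, P. Valiant. Estimating the unseen. STOC, 2011.

M. Zhang, Z. Xu, A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973, 2026.

## 7 Proofs

"With high probability" means with failure probability at most $\delta\epsilon_1^{c}$, for a constant $c$ as large as we need.

### 7.1 The hub objective

**Lemma 7.1** *The function $\mathcal E(\gamma)$ has a unique minimizer $\gamma^*$. It is positive and equals $\gamma^{L^*}$, where $L^*=L(\gamma^*)$. Let $u^*,a^*,g^*,G^*$ be the associated quantities.*

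*(a) $\Phi=2\tau-(\tau+\eta/2)|\gamma^*|=\sum_ir_i\psi(u_i^*)-\eta|\gamma^*|/2$.*

*(b) $\mathrm{KL}(\gamma^*\|\gamma^\rho)\le\frac12\mathrm{KL}(L^*\|\rho)$ for every $\rho>0$.*

*(c) If $c$ changes by $\Delta$ with $\|\Delta\|_\infty\le\eta/2$, then $\Phi$ increases by at least $\langle\gamma^*,\Delta\rangle-2|\gamma^*|\,\|\Delta\|_\infty^2/\eta$.*

*(d) $\Phi(U,w)\le F(U)+O(\epsilon_2)$.*

**Proof:** The function $\sum\gamma_{iz}\log(\gamma_{iz}/L_z)$ is convex. So $\mathcal E(\gamma)$ is a continuous convex function plus $\frac\eta2\sum\gamma_{iz}\log\gamma_{iz}$. This last term is strictly convex and superlinear, and has slope $-\infty$ at zero. Hence there is a unique minimizer, and it is positive.

Direct calculation, and expansion around the critical point $\gamma^\rho$, give
$$\mathcal E(\gamma,\rho)=\mathcal E(\gamma)+\tfrac\eta2\mathrm{KL}(L(\gamma)\|\rho),\tag{7}$$
$$\mathcal E(\gamma,\rho)=\mathcal E(\gamma^\rho,\rho)+\tau\mathrm{KL}(a(\gamma)\|a(\gamma^\rho))+\eta\mathrm{KL}(\gamma\|\gamma^\rho).\tag{8}$$
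By (7), $\gamma^*$ minimizes $\mathcal E(\cdot,L^*)$, so $\gamma^*=\gamma^{L^*}$. Substituting (5) gives (a). Taking $\gamma=\gamma^*$ in (7) and (8), and using $\mathcal E(\gamma^\rho,\rho)\ge\Phi$, gives (b).

For (c), take $\rho=L^*$ and use $\mathrm{KL}(L(\gamma)\|L^*)\le\mathrm{KL}(\gamma\|\gamma^*)$. This gives $\mathcal E(\gamma)\ge\Phi+\frac\eta2\mathrm{KL}(\gamma\|\gamma^*)$. The increase of $\Phi$ is therefore at least
$$\min_\gamma\Big\{\langle\gamma,\Delta\rangle+\tfrac\eta2\mathrm{KL}(\gamma\|\gamma^*)\Big\}=\tfrac\eta2\sum_{i,z}\gamma^*_{iz}\big(1-e^{-2\Delta_{iz}/\eta}\big).$$
Now use $1-e^{-t}\ge t-t^2$ for $|t|\le1$.

For (d), route each entry of an optimal plan $\pi$ through the hub nearest to $\bar p_{ij}$. By (1), $|\pi|\le1$ and $\mathrm{KL}(a(\pi)\|r)\le2$. The prices cancel, and by (3) the transport cost grows by at most $kh^2$. Take $\rho\equiv1/M$ and use $\gamma_{iz}\le a_i(\pi)$. The last two terms of $\mathcal E(\gamma,\rho)$ are then at most $\eta(3+\log M)$. ∎

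Call $(U,w)$ *admissible* if $\|w\|_\infty\le W$ and $\Phi(U,w)\ge\Phi(U_0,0)$.

**Lemma 7.2** *At an admissible point, $|\gamma^*|=O(1)$, $\Phi\ge-O(\epsilon_2)$ and $\|u^*\|_\infty=O(1)$.*

**Proof:** At $(U_0,0)$, Cauchy–Schwarz gives $S_i\le(M|\gamma^*|)^{1/2}$. Thus $|\gamma^*|\le2(M|\gamma^*|)^{\theta/2}$, so $|\gamma^*|=O(1)$. It follows that $u_i^*\ge-O(\epsilon_2)$. Since $\tau\ge\epsilon_2$, Lemma 7.1(a) gives $\Phi\ge-O(\epsilon_2)$. By the same formula, a larger $\Phi$ means a smaller mass. This proves the first two claims.

At any admissible point,
$$|\gamma^*|^{1/2}e^{-(\Lambda+W)/\eta}\le S_i\le(M|\gamma^*|)^{1/2}e^{W/\eta}.$$
Since $|\gamma^*|\ge\min_iS_i^\theta$, the left inequality gives $\min_iS_i\ge e^{-2(\Lambda+W)/\eta}$. Hence $|u_i^*|\le\eta|\log S_i|=O(1)$. ∎

### 7.2 Sampling

The next lemma combines three known devices: Gumbel maxima for sequential sampling (Hazan et al., 2013), their evaluation by inner product search (Mussmann and Ermon, 2016), and a Bernoulli factory for powers (Mendo, 2019). The product structure of $Z$ keeps the preprocessing small.

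**Lemma 7.3** *Let $\|w\|_\infty\le W$ and $\kappa\le\rho_z\le\epsilon_1^{-2}$ for all $z$. In time $\tilde O(\eta^{-k/2-1})$ one can build a structure that, with high probability, implements (6) for every $i$. Given the structure, calls are independent and take $\tilde O(1)$ time once $p_i$ is known.*

**Proof:** Treat the two signs separately, and put $b_z=\sqrt{\rho_z}e^{\sigma w_z/\eta}$. Then $|\eta\log b_z|=O(1)$. Encode hubs as binary strings of length $D=k\log_2m$, one coordinate after another. For a prefix $v$, let $Z_v$ be the set of hubs extending it, and put
$$H_v(p)=\log\sum_{z\in Z_v}b_ze^{-2\|p-z\|^2/\eta}.$$

*Estimating $H_v$.* If the $Y_z$ are independent centred standard Gumbel variables, then
$$\max_{z\in Z_v}\big\{\log b_z-2\|p-z\|^2/\eta+Y_z\big\}\tag{9}$$
is distributed as $H_v(p)$ plus one such variable. Average $\tilde O(1)$ independent copies of (9). Both this average and $H_v$ are $O(1/\eta)$-Lipschitz on the unit ball. Bernstein's inequality and a union bound over a net show that, with high probability, they differ by at most $1/(8D)$ for all $v$ and $p$. Also, all $|Y_z|$ are $\tilde O(1)$ with high probability.

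Suppose $v$ determines exactly $j<k$ coordinates. Up to a known term that is constant on $Z_v$, $\eta$ times the expression in braces is the inner product of $(4p_{j+1},\dots,4p_k,1)$ with
$$\big(z_{j+1},\dots,z_k,\ \eta\log b_z-2\|z\|^2+\eta Y_z\big)\in\mathbb R^{k-j+1}.$$
Here the subscripts of $p$ denote coordinates. These vectors have norm $\tilde O(1)$. So Proposition 2.1 with $1/\varepsilon=\tilde O(1/\eta)$ evaluates (9) to within $1/(8D)$.

There are at most $m^{j+1}$ such prefixes, and $\sum_v|Z_v|=(D+1)M$. The total preprocessing time is
$$\tilde O\Big(M+\sum_{j<k}m^{j+1}\eta^{-(k-j+1)/2}\Big)=\tilde O(\eta^{-k/2-1}).$$
Leaves are evaluated exactly. We can thus compute estimates $\tilde H_v(p)$ with error at most $1/(4D)$ in $\tilde O(1)$ time.

*One trial.* Let $S=e^{H_\emptyset(p)}$ and $P(z)=b_ze^{-2\|p-z\|^2/\eta}/S$. Descend from the root, choosing each child $v$ with probability proportional to $e^{\tilde H_v(p)}$. This reaches $z$ with a known probability $Q(z)\ge e^{-1/2}P(z)$.

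Put $\bar S=e^{\tilde H_\emptyset(p)+1}\in[e^{1/2}S,e^2S]$. Accept $z$ with probability $SP(z)/(\bar SQ(z))\le1$, which is computable. A trial accepts with probability $t=S/\bar S\ge e^{-2}$, and an accepted hub has law exactly $P$.

*The weight.* Repeat trials. On acceptance, return the hub with $\omega=\bar S^\theta$. After the $l$-th rejection, stop with probability $\theta/l$ and return $\omega=0$. By the binomial series, the probability of eventual acceptance is
$$t\sum_{l\ge0}(1-t)^l\prod_{j=1}^l(1-\theta/j)=t\cdot t^{\theta-1}=t^\theta.$$
Hence $\mathbb E[\omega\mathbf 1_{z=z'}]=S^\theta P(z')$, which is (6). The number of trials is dominated by a geometric variable of mean $e^2$. ∎

**Lemma 7.4** *At an admissible point, with high probability, FLOW takes $\tilde O(Nd)$ time and its output satisfies $\kappa\le\rho_z\le\epsilon_1^{-2}$ and*
$$\|\gamma^\rho-\gamma^*\|_1+\|g(\hat\gamma)-g^*\|_1+\|G(\hat\gamma)-G^*\|_F=O(\epsilon_1).$$

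**Proof:** If $\rho\le\epsilon_1^{-2}$, then $\omega\le(e^2M\epsilon_1^{-1}e^{W/\eta})^\theta\le K$. The next $\rho$ is then at most $2K+2\kappa\le\epsilon_1^{-2}$. So the bounds on $\rho$ hold by induction. Indices are drawn in $O(1)$ time from an alias table, which is built once in $O(n)$ time. Since $\eta^{-k/2-1}=\tilde O(N)$, the time bound follows.

Fix a round and let $L=L(\gamma^\rho)$. Each $L_z(\hat\gamma)$ is an average of $N$ independent variables in $[0,2K]$ with mean $L_z$. By Bernstein's inequality, with high probability,
$$|L_z(\hat\gamma)-L_z|\le\sqrt{\kappa L_z}+\kappa\quad\text{for all }z.\tag{10}$$
The same bound holds for the errors in $A_z$ and $B_z$.

The update $\rho'$ therefore satisfies $\rho'_z\ge(L_z+\kappa)/2$ and $(\rho_z'-L_z)^2\le10\kappa(L_z+\kappa)$. With $t_z=L_z/\rho'_z$, this gives $t_z\le2$ and $\rho'_z(t_z-1)^2\le20\kappa$.

The Fenchel–Young inequality gives $2L_z^*\log t_z\le\mathrm{KL}(L^*_z\|L_z)+L_z(t_z^2-1)$. Hence
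$$\begin{aligned}\mathrm{KL}(L^*\|\rho')&=\mathrm{KL}(L^*\|L)+\sum_z(L_z^*\log t_z+\rho_z'-L_z)\\&\le\tfrac32\mathrm{KL}(L^*\|L)+\tfrac12\sum_z\rho'_z(t_z-1)^2(t_z+2)\\&\le\tfrac34\mathrm{KL}(L^*\|\rho)+40\epsilon_1^2.\end{aligned}$$
The last step uses Lemma 7.1(b).

Initially $\mathrm{KL}(L^*\|\rho)=O(\lambda)$, so in the last round it is $O(\epsilon_1^2)$. Lemma 7.1(b) and (2) give $\|\gamma^\rho-\gamma^*\|_1=O(\epsilon_1)$.

Summing (10) for $A$ and $B$ gives $\|g(\hat\gamma)-g(\gamma^\rho)\|_1=O(\sqrt{\kappa M})=O(\epsilon_1)$. Finally, $G(\hat\gamma)$ averages $N$ independent matrices with norm $O(K)$ and second moment $O(K)$. Bernstein's inequality holds in Hilbert space with no dimension factor (Pinelis, 1994). It gives $\|G(\hat\gamma)-G(\gamma^\rho)\|_F=O(\sqrt\kappa)$. ∎

### 7.3 From flows to plans

**Lemma 7.5** *Suppose the conclusion of Lemma 7.4 holds at an admissible iterate and the test in step 3 fails. Then $\|g^*\|_1=O(\epsilon_1)$.*

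**Proof:** Let $Z_+=\{z:w_z=W,\ g_z^*>0\}$ and $Z_-=\{z:w_z=-W,\ g_z^*<0\}$. Both $W$ and the $w_z$ are multiples of $s$. So any hub outside $Z'\cup Z_+\cup Z_-$ has $g_z^*\hat g_z\le0$. By Lemma 7.4 and the failed test,
$$\sum_{z\notin Z_+\cup Z_-}|g_z^*|=O(\epsilon_1).\tag{11}$$

*Case $W=(\tau+\eta)\lambda$.* For $j\in I_-$, let $S_j'$ be the part of the sum $S_j$ that comes from $Z_+$. Then $S_j'\le(M|\gamma^*|)^{1/2}e^{-W/\eta}$, and
$$\sum_{z\in Z_+}g_z^*\le\sum_{j\in I_-}r_jS_j^{\theta-1}S_j'\le\max_j(S_j')^\theta=O(e^{-W/(\tau+\eta)})=O(\epsilon_1).$$
The set $Z_-$ is symmetric.

*Case $W=2\Lambda$.* By (4), $u^*$ varies by at most $\Lambda$ within each side. Let $\bar u_\pm$ be its maximum on $I_\pm$. By (5),
$$\big|\eta\log(A_z/B_z)-2w_z-(\bar u_+-\bar u_-)\big|\le2\Lambda.$$
If $Z_+\ne\emptyset$, this gives $\bar u_+<\bar u_--2\Lambda$. If $Z_-\neq\emptyset$, it gives $\bar u_-<\bar u_+-2\Lambda$. So at most one of the sets is nonempty. If both are empty, (11) finishes the proof.

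By symmetry, suppose $Z_+\neq\emptyset$. Then $u_i^*<u_j^*$ for all $i\in I_+$ and $j\in I_-$, so $\sum_zg^*_z<0$ by (5). The positive part of $g^*$ therefore has less mass than its negative part, which is $O(\epsilon_1)$ by (11). ∎

For $u\in\mathbb R^I$, write $R_u(\pi)=\sum_{i,j}\pi_{ij}(\|p_i-p_j\|^2-u_i-u_j)$. Expanding the divergence shows that every plan satisfies
$$f(\pi,U)=\sum_ir_i\psi(u_i)+R_u(\pi)+\tau\mathrm{KL}\big(a(\pi)\,\|\,re^{-u/\tau}\big).\tag{12}$$

**Lemma 7.6** *At an admissible point with $\|g^*\|_1=O(\epsilon_1)$, the plan $\pi^*=\mathrm{Glue}(\gamma^*)$ satisfies*
$$\|a(\pi^*)-a^*\|_1=O(\epsilon_1),\qquad R_{u^*}(\pi^*)\le O(\epsilon_2),\qquad\|\nabla_Uf(\pi^*,U)-G^*\|_F=O(\epsilon_1).$$

**Proof:** By (3) and (5),
$$\Gamma_{ijz}:=\frac{2\gamma_{iz}^*\gamma^*_{jz}}{L_z^*}=2r_ir_j\exp\frac{u_i^*+u_j^*-\|p_i-p_j\|^2-4\|z-\bar p_{ij}\|^2}{\eta}.\tag{13}$$
The plan $\bar\pi_{ij}=\sum_z\Gamma_{ijz}$ is within $\|g^*\|_1$ of $\pi^*$ in $\ell_1$. Since $u^*$ is bounded, it suffices to prove the claims for $\bar\pi$.

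The $(i,z)$- and $(j,z)$-marginals of $\Gamma$ differ from $\gamma^*$ by $\|g^*\|_1$ in total. This proves the first claim. By (13) and $t\log(t'/t)\le t'$,
$$R_{u^*}(\bar\pi)\le\eta\sum_{i,j}\bar\pi_{ij}\log\frac{2Mr_ir_j}{\bar\pi_{ij}}\le\eta\big(|\bar\pi|\log(2M)+1\big)=O(\epsilon_2).$$

For the gradient, we first show that the mean of $z$ under $\Gamma$, given $(i,j)$, is $\bar p_{ij}+O(\epsilon_1)$. The coordinates of $z$ are conditionally independent. For $|t|\le1$, Poisson summation gives
$$T(t):=\sum_{y\in h\mathbb Z}e^{-4(y-t)^2/\eta}=\frac{\sqrt{\pi\eta}}{2h}\sum_{l\in\mathbb Z}e^{-\pi^2\eta l^2/(4h^2)}\cos\frac{2\pi lt}h,$$
where $\pi$ is the usual constant. We have $\eta/h^2\ge\lambda$ and $\eta/h\le2$. So the mean of this discrete Gaussian differs from $t$ by $\eta T'(t)/(8T(t))=O(\epsilon_1)$. Restricting it to $[-2,2)$ changes the mean by $O(e^{-1/\eta})=O(\epsilon_1)$.

Consequently, up to errors $O(\epsilon_1)$,
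$$G^*\approx4\sum_{i,j,z}\Gamma_{ijz}\big[x_i(p_i-z)^T+x_j(p_j-z)^T\big]\approx2\sum_{i,j}\bar\pi_{ij}(x_i-x_j)(p_i-p_j)^T.$$
The right side is $\nabla_Uf(\bar\pi,U)$. ∎

**Lemma 7.7** *Assume the hypotheses of Lemma 7.6, and that $\rho$ and its sampler satisfy the conclusions of Lemmas 7.3 and 7.4. With probability at least $1/2$, PLAN returns $\pi$ with*
$$f(\pi,U)\le\Phi(U,w)+O(\epsilon_2),\qquad\|\nabla_Uf(\pi,U)-G^*\|_F=O(\epsilon_1).$$
*In particular, $F(U)\le\Phi(U,w)+O(\epsilon_2)$.*

**Proof:** Write $u=u^\rho$, $a=a(\gamma^\rho)$ and $\tilde a=a(\tilde\gamma)$. The bounds on $\rho$ give $\|u\|_\infty=O(1)$.

*Linear terms.* Give point $i$ the feature vector $\chi_i=(1,x_i,x_ip_i^T,u_i)$, which has Euclidean norm $O(1)$. For a flow $\gamma$, let $\mathsf m_z^\pm=\sum_{i\in I_\pm}\gamma_{iz}\chi_i$. Let $\mathrm{dist}(\gamma,\gamma'')$ be the sum, over hubs and signs, of the distances between these vectors for the two flows.

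The pair
$$\big(2(x_i-x_j)(p_i-p_j)^T,\ \|p_i-p_j\|^2-u_i-u_j\big)$$
equals $\mathsf B(\chi_i,\chi_j)$ for a bilinear map $\mathsf B$ of norm $O(1)$. The value of $(\nabla_Uf,R_u)$ at $\mathrm{Glue}(\gamma)$ is therefore
$$\sum_z\frac{\mathsf B(\mathsf m_z^+,\mathsf m_z^-)}{\max\{A_z,B_z\}}.$$
The first coordinates of $\mathsf m_z^+$ and $\mathsf m_z^-$ are $A_z$ and $B_z$. On the convex cone $\|\mathsf m_z^+\|\le O(A_z)$, $\|\mathsf m_z^-\|\le O(B_z)$, each summand has bounded directional derivatives. So the sum is $O(1)$-Lipschitz with respect to dist.

The flow $\tilde\gamma$ has mean $\gamma^\rho$, and each independent draw adds at most $K/N\le\kappa$ to it. So $\mathsf m_z^\pm(\tilde\gamma)$ has variance $O(\kappa L_z(\gamma^\rho))$. By Cauchy–Schwarz, $\mathbb E\,\mathrm{dist}(\tilde\gamma,\gamma^\rho)=O(\sqrt{\kappa M})=O(\epsilon_1)$.

With probability at least $3/4$, it follows that $\mathrm{dist}(\tilde\gamma,\gamma^*)=O(\epsilon_1)$, and hence $\|g(\tilde\gamma)\|_1=O(\epsilon_1)$. Both the rescaling and the rank-one term then involve mass $O(\epsilon_1)$. Thus $\nabla_Uf$ and $R_u$ at $\pi$ are within $O(\epsilon_1)$ of their values at $\pi^*$. With Lemma 7.6, this proves the gradient claim.

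Concavity gives $r_i\psi(u_i)\le r_i\psi(u_i^*)+a_i^*(u_i-u_i^*)$. By Lemmas 7.1(a) and 7.6,
$$\sum_ir_i\psi(u_i)+R_u(\pi^*)\le\sum_ir_i\psi(u_i^*)+R_{u^*}(\pi^*)+\langle a^*-a(\pi^*),u-u^*\rangle\le\Phi+O(\epsilon_2).$$
By (12), it remains to prove $\tau\mathrm{KL}(a(\pi)\|a)=O(\epsilon_2)$.

*The penalty.* By (6), $\tilde a\le e^{2\theta}a$ entrywise and $\mathbb E\tilde a=a$. Apply Markov's inequality to $|e^{2\theta}a-\tilde a|$. With probability at least $3/4$ we get $\|\tilde a-a\|_1=O(\theta)$. Then
$$\tau\mathrm{KL}(\tilde a\|a)\le\tau\big(2\theta|\tilde a|+|a|-|\tilde a|\big)=O(\tau\theta)=O(\eta).$$

Since $|e_+|=|e_-|$, we have $a(\pi)=a(\gamma')$. Say the source side was scaled, by $t=|\tilde a_-|/|\tilde a_+|\le1$. Using $t\log t\le t(t-1)$,
$$\begin{aligned}\mathrm{KL}(t\tilde a_+\|a_+)&=t\,\mathrm{KL}(\tilde a_+\|a_+)+|\tilde a_+|\,t\log t+(1-t)|a_+|\\&\le\mathrm{KL}(\tilde a_+\|a_+)+(1-t)\big(|a_+|-|\tilde a_-|\big).\end{aligned}$$
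The last bracket is $O(\epsilon_1)$. Also $\tau(1-t)=O(1)$. This is clear for bounded $\tau$. For large $\tau$ it follows from $|\tilde a_\pm|=1+O(1/\tau)$, which holds by (5) and $\theta\le1/\tau$. The penalty is therefore $O(\eta+\epsilon_1)$. ∎

### 7.4 Proofs of Theorem 4.1 and Corollary 4.2

Consider an admissible iterate at which the conclusion of Lemma 7.4 holds.

A price step changes $c_{iz}$ by $\Delta_{iz}=-\sigma_is\,\mathrm{sign}\,\hat g_z$ for $z\in Z'$. A subspace step changes it by
$$\Delta_{iz}=4s\big\langle x_i(p_i-z)^T,\xi/\|\xi\|_F\big\rangle+O(s^2).$$
In both cases $\|\Delta\|_\infty=O(s)$ and $\langle\gamma^*,\Delta\rangle\ge(C_3-O(1))s\epsilon_1$, with implied constants independent of $C_3$. Since $s^2/\eta\le s\epsilon_1$, Lemma 7.1(c) shows that $\Phi$ increases by at least $s\epsilon_1$ when $C_3$ is large. The next iterate is again admissible.

By Lemmas 7.1(d) and 7.2, $\Phi$ stays in an interval of length $O(1)$. So there are $O(1/(s\epsilon_1))=O(\lambda\epsilon_1^{-2}\epsilon_2^{-1})$ iterations. By a union bound, all calls to FLOW succeed with probability at least $1-\delta/4$. Their total cost is
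$$\tilde O(Nd\,\epsilon_1^{-2}\epsilon_2^{-1})=\tilde O(Kd\,\epsilon_1^{-4}\epsilon_2^{-k/2-1}).$$

At step 5 both tests have failed. Hence $\|g^*\|_1=O(\epsilon_1)$ by Lemma 7.5, and the tangent component of $G^*$ is $O(\epsilon_1)$. By Lemmas 7.7 and 7.1(d), each run of PLAN gives an $(O(\epsilon_1),O(\epsilon_2))$-stationary pair with probability at least $1/2$. Some run succeeds with probability at least $1-\delta/2$, and then the selected plan is stationary too.

Each run makes at most $2n+2N$ draws. The value and gradient of its plan are computed from its marginals and hub moments in $O((n+N)d)$ operations. So step 5 costs $\tilde O((n+N)d)$ with high probability.

The first time the test in step 3 fails, we still have $U=U_0$. Let $w'$ be the prices at that time and $(U,w)$ the final iterate. Lemmas 7.5, 7.7 and 7.1(d) give
$$F(U_0)\le\Phi(U_0,w')+O(\epsilon_2)\le\Phi(U,w)+O(\epsilon_2)\le F(U)+O(\epsilon_2).$$
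This proves Theorem 4.1.

For the corollary, take $\tau=\epsilon_1^{-2}$, so that $K=O(1)$. By (2), any plan with $f\le5$ has $\|a(\pi)-r\|_1=O(\epsilon_1)$. The rounding of Altschuler et al. (2017, Lemma 7) gives it exact marginals and changes it by at most $2\|a(\pi)-r\|_1$ in $\ell_1$. That procedure scales rows and columns and adds a rank-one matrix, so it takes linear time in factored form.

Applied to optimal plans, the rounding shows that $F$ is uniformly within $O(\epsilon_1)$ of the balanced objective. Applied to the output, it changes the transport cost and the gradient by $O(\epsilon_1)$. ∎

### 7.5 Proof of Theorem 5.1

For a cost matrix $C$ with entries $O(1)$, convex duality gives
$$V_r(C):=\min_{\pi\ge0}\big\{\langle C,\pi\rangle+\tau\mathrm{KL}(a(\pi)\|r)\big\}=\max_{u_i+u_j\le C_{ij}}\sum_ir_i\psi(u_i),\tag{14}$$
and the optimal marginals are $r_ie^{-u_i/\tau}$.

A maximizer satisfies $u_i=\min_j(C_{ij}-u_j)$, and symmetrically. So $u$ varies by $O(1)$ on each side, and $u_i+u_j=O(1)$. The two marginals have equal mass, so the intervals spanned by $u$ on the two sides intersect. Thus $\|u\|_\infty=O(1)$. As $\tau\ge1$, the optimal marginals are $O(r_i)$. The same holds for the empirical weights $\hat r$ of $n'$ draws per side, on their support.

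For $d\times k$ matrices $U,\Xi$ with columns of norm at most $3$, put
$$C^{U,\Xi}_{ij}=\langle U^T(x_i-x_j),\Xi^T(x_i-x_j)\rangle.$$
We claim that for a suitable $n'=\tilde O(\epsilon^{-\max\{4,k/2\}})$, with probability at least $1-\delta$, all such $U,\Xi$ satisfy
$$V_r(C^{U,\Xi})\le V_{\hat r}(C^{U,\Xi})+O(\epsilon),\qquad V_{\hat r}(C^{U,U})\le V_r(C^{U,U})+O(\epsilon).\tag{15}$$

*A net.* The matrix $\Sigma=\sum_ir_ix_ix_i^T$ has trace at most $2$. Let $\mathcal N$ be an $\epsilon$-net of the ball of radius $3$ in the span of its eigenvectors with eigenvalue at least $\epsilon^2$. Then $\log\#\mathcal N=\tilde O(\epsilon^{-2})$. Every $v$ with $\|v\|\le3$ has some $v'\in\mathcal N$ with $(v-v')^T\Sigma(v-v')=O(\epsilon^2)$.

Hoeffding's inequality in Hilbert space gives $\|\hat\Sigma-\Sigma\|_F\le\epsilon^2$ with high probability. So the same estimate holds for the empirical matrix $\hat\Sigma$. Optimal marginals are dominated by a constant times the weights. Replacing all columns by net points therefore changes both $V_r$ and $V_{\hat r}$ by $O(\epsilon)$. It suffices to prove (15) on the net.

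*First inequality.* The optimal potentials for $r$ are bounded, independent of the sample, and feasible for $\hat r$. Hoeffding's inequality and a union bound over $\mathcal N^{2k}$ give an error $\tilde O(\epsilon^{-1}/\sqrt{n'})\le\epsilon$.

*Second inequality.* Extend the optimal sample potentials to the ball of radius $3\sqrt k$ by
$$u_+(p)=\min_{j\in I_-\text{ sampled}}\{\|p-p_j\|^2-u_j\},\qquad u_-(p')=\min_p\{\|p-p'\|^2-u_+(p)\}.$$
These are feasible for the full problem and dominate the sample potentials. So $V_{\hat r}-V_r\le\sum_i(\hat r_i-r_i)\psi(u_{\sigma_i}(p_i))$.

The functions $\|p\|^2-u_\pm(p)$ are convex, with values and Lipschitz constants $O(1)$. This class has metric entropy $O(t^{-k/2})$ at scale $t$ in the supremum norm (Bronshtein, 1976). By Dudley's entropy bound, the supremum of the sum over this class has expectation $\tilde O(n'^{-1/2}+n'^{-2/k})$. McDiarmid's inequality and a union bound over $\mathcal N^k$ add $\tilde O(\epsilon^{-1}/\sqrt{n'})$. This proves (15).

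*Transfer of stationarity.* By (15), the sample objective $\hat F$ is uniformly within $O(\epsilon)$ of $F$, so the ascent condition transfers. Let $(\hat\pi,U)$ be $(\epsilon,\epsilon)$-stationary for the sample. For tangent $\xi$ with $\|\xi\|_F\le1$, the function $f(\pi,U)+\langle\xi,\mathrm{grad}_Uf(\pi,U)\rangle$ is the primal objective in (14) with cost $C^{U,U+2\xi}$. By Sion's minimax theorem and (15),
$$\begin{aligned}\min_\pi\big\{f(\pi,U)+\|\mathrm{grad}_Uf(\pi,U)\|_F\big\}&=\max_\xi V_r(C^{U,U+2\xi})\\&\le\max_\xi V_{\hat r}(C^{U,U+2\xi})+O(\epsilon)\\&\le\hat F(U)+O(\epsilon)\le F(U)+O(\epsilon).\end{aligned}$$
The second inequality evaluates the sample problem at $\hat\pi$. Since $f\ge F$, a minimizer on the left has gap and gradient $O(\epsilon)$. ∎

### 7.6 Proof of Theorem 5.2

*The instances.* Let $t$ be the least even integer above $k\log(1/\epsilon)$, and put
$$\ell=t^3\sqrt\epsilon,\qquad\zeta=\frac1{40k},\qquad\mu^2=\frac{\zeta^2e^{-\zeta^2/(2\tau)}}{2k},\qquad v=\ell e_1+\mu e_{k+1}.$$
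Take $U_0=[e_1,\dots,e_k]$. An instance has two kinds of components.

- For $l=1,\dots,k$, an *anchor* consists of a source at $20l\zeta e_1$ and a target at $20l\zeta e_1+\zeta e_l$. Each has weight $1/(2k)$.
- Choose $J=\Theta(\ell^{-k})$ points $y\in\mathbb R^k\times\{0\}$ of norm at most $\zeta$, at mutual distances at least $20\ell$. The *gadget* at $y$ has targets at $y$ and $y+v$, each of weight $1/(4J)$. It has $t$ sources at $y+b_1v,\dots,y+b_tv$, each of weight $1/(2Jt)$, for a bit string $b\in\{0,1\}^t$.

Split anchor points into copies so that each side has $n$ points. Balancing every gadget requires moving along $\pm v$ a total mass
$$q=\frac1{2Jt}\sum_{\text{gadgets}}\Big|\sum_lb_l-\frac t2\Big|\le\frac14.$$

*The objective.* Let $(\vartheta,\sqrt{1-\|\vartheta\|^2})$ be a unit normal to the span of $U$, and put $\nu=\mu\vartheta$. Anchor $l$ has projected cost $c_l=\zeta^2(1-\vartheta_l^2)$. Transporting within components gives
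$$F(U)\le\frac1k\sum_l\psi(c_l/2)+q\|U^Tv\|^2.\tag{16}$$
Let $F_0=\psi(\zeta^2/2)$. By concavity, the first term is at most $F_0-\|\nu\|^2$, with equality up to $O(\|\nu\|^4)$. Also $\|U^Tv\|\le\ell+\|\nu\|$. Hence, for every $U$,
$$F(U)\le F_0+\ell^2/2-\|\nu\|^2/2.\tag{17}$$

Suppose $\|\nu\|\le3\ell$. Give both points of anchor $l$ the potential $c_l/2$. At a gadget site with a surplus of sources, give the sources potential $\|U^Tv\|^2$ and the target potential $-\|U^Tv\|^2$. Give all other points potential zero.

These potentials are feasible for (14) within each component. Different gadgets are at projected distance at least $10\ell$, and their potentials sum to at most $16\ell^2$. An anchor is at projected distance at least $\zeta$ from every other component, and there the potentials sum to at most $\zeta^2$. So the potentials are feasible everywhere.

Since $\psi(u)=u+O(u^2)$, it follows that (16) is tight up to $O(\ell^4)=o(\epsilon)$. Expanding gives $\|U^Tv\|^2=\|\ell e_1-\nu\|^2+O(\ell^4)$. Thus, for $\|\nu\|\le3\ell$,
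$$F(U)=F_0-\|\nu\|^2+q\|\ell e_1-\nu\|^2+o(\epsilon).\tag{18}$$
The quadratic equals a constant minus $(1-q)\|\nu-\nu^*\|^2$, where $\nu^*=-\frac{q}{1-q}\ell e_1$.

*A good subspace reveals $q$.* Let $(\pi,U)$ be ascending and $(\epsilon,\epsilon)$-stationary. By (18), $F(U)\ge F_0-2\epsilon$. So (17) gives $\|\nu\|\le2\ell$.

Since $\tau\ge1$ and $f(\pi,U)\le5$, we have $|\pi|=O(1)$. Thus $f(\pi,\cdot)$ has bounded second derivatives on $\mathcal M$. Every $U'\in\mathcal M$ with $\|U'-U\|_F=O(\sqrt\epsilon)$ therefore satisfies
$$F(U')\le f(\pi,U')\le F(U)+O(\epsilon).$$
Rotate $U$ so that $\nu$ moves by $\sqrt\epsilon$ towards $\nu^*$. Comparison with (18) gives $\|\nu-\nu^*\|=O(\sqrt\epsilon)$. So $U$ determines $q$ to within $O(\sqrt\epsilon/\ell)=O(t^{-3})$.

*Hiding $q$.* Draw the bit strings independently, either all uniformly with even parity or all uniformly with odd parity. The second difference of $|j-t/2|$ vanishes except at $j=t/2$, where it equals $2$. So the two means of $q$ differ by
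$$\frac{2^{1-t}}{2t}\Big|\sum_j(-1)^j\binom tj\Big|j-\frac t2\Big|\Big|=\frac{2^{2-t}}{2t}\binom{t-2}{t/2-1}\ge\frac1{2t^2}.$$
Under either law, $q$ has standard deviation at most $J^{-1/2}=o(t^{-2})$. An algorithm as in the theorem therefore identifies the parity with probability $2/3-o(1)$.

List the $Jt$ gadget sources in uniformly random order, and suppose the algorithm reads at most $Jt/10$ of them. Even if it is adaptive, each new read reveals a uniformly random unread source. The probability that it sees all $t$ sources of some gadget is at most $J10^{-t}=o(1)$.

Until that happens, the bits it sees are independent and uniform under both laws. So it identifies the parity with probability at most $1/2+o(1)$, a contradiction. It must read more than $Jt/10=\tilde\Omega(\epsilon^{-k/2})$ points. ∎
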